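# Fitted Q-Iteration with Neural Features Tolerates Added Data Only under Policy Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation with a fixed representation can be destabilized by adding correct data to a dataset on which it works. Policy completeness rules this out. However, completeness is not necessary for stability on a given dataset, and state aggregation is stable on all datasets without it. We ask which representations, in a given MDP, are safe against all added data. For real-analytic or piecewise affine features with an intercept and Jacobian rank at least two, we prove that the safe representations are exactly the complete ones. Otherwise, at every positive discount factor, enough copies of $d$ state-action pairs make Fitted Q-Iteration diverge, where $d$ is the feature dimension. We also determine the size of the effect. With $k$ times as much added data and ridge parameter $\lambda$, the worst amplification per round has leading order $\varepsilon_\perp\min\{k,1/\lambda\}^{1/2}$, where $\varepsilon_\perp$ is a projective version of the inherent Bellman error. These results hold in every MDP.

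## 1 Introduction

A natural approach to offline reinforcement learning (RL) is to learn a representation once and then run a linear method on whatever data become available. Wang, Wu, Salakhutdinov and Kakade [20] tested this approach for policy evaluation, using pre-trained leaky-ReLU networks and random Fourier features. Fitted Q-Iteration (FQI) worked well on data from the target policy. When they kept those data and added samples from other policies, the error grew, in some runs geometrically.

Their analysis gives two safeguards. Low distribution shift restricts the data. *Policy completeness*, which asks that Bellman backups stay in the span of the features, restricts only the representation. Since the designer of a representation rarely controls the data that will later be added, we ask:

> *In a given MDP, which representations keep FQI stable no matter what data are added?*

One would expect many such representations besides the complete ones. Stability on one dataset is an inequality on eigenvalues and is strictly weaker than completeness [14]. State aggregation is stable on every dataset, however incomplete it is. A small discount factor also seems to leave ample room for error. We show that, for continuous representations of the kind used in [20], there is no such room.

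**Our Contributions.** We prove three results.

- **Completeness is necessary (Theorem 4.4).** Consider analytic or piecewise affine features with an intercept and Jacobian rank at least two. The supremum over added data of the spectral radius of the undiscounted FQI matrix is at most $1$ if the features are complete, and is infinite otherwise.
- **A square-root law (Theorem 4.3).** We bound the worst spectral radius from both sides in terms of the amount of added data, the ridge parameter and a Bellman error. The leading terms match up to constants that do not depend on the MDP. No intercept and no regularity of the dynamics are needed.
- **LSTD is also affected (Theorem 4.5).** If the features in the first result are incomplete and the expected next feature is Lipschitz, added data can make the Least-Squares Temporal Difference (LSTD) system singular at all but $d-2$ discount factors.

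The proofs rest on a geometric rigidity lemma. Stability forces the dynamics to respect, to first order, linear dependencies among feature vectors. A two-dimensional family of feature vectors has so many dependencies that essentially only linear maps respect them.

## 2 Related Work

**Theoretical Understanding.** Sufficiency of completeness is well known [5, 20]. Ghosh and Bellemare [9] seek representations that are stable off-policy and show that invariant subspaces provide them. The closest work is that of Perdomo et al. [14], who characterize when FQI and LSTD succeed on a *fixed* data distribution and exhibit stable instances that are incomplete. Later refinements also fix the distribution [1, 22, 23]. We ask what their spectral conditions imply when they must hold for all added data.

Classical divergence examples [2, 16], examples with poor off-policy or regularized fixed points [11, 13], and statistical lower bounds [7, 19] construct a bad MDP. Gordon [10] shows that averagers are safe in all MDPs, and that an approximator which expands differences fails in some MDP. In our results both the MDP and the representation are given. To our knowledge, no earlier result derives completeness from stability in this setting.

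**Empirical Work.** Errors caused by off-policy data were documented in [8] and isolated for frozen features in [20]. Proposed remedies include learning complete representations [4] and reweighting the regression [18].

**Mathematical Antecedents.** Mairhuber's theorem [12] says that interpolation by two or more continuous functions on a planar domain is singular for some distinct nodes. Our added data lie near such nodes. Lemma 4.2 is an approximate, infinitesimal analogue of the local fundamental theorem of projective geometry [15], and its proof uses the second-difference case of Whitney's inequality [21]. Lemma 4.1 is a real analogue of the classical lower bound on the degree of a projective surface [6]. We prove the versions that we need.

## 3 Background

**Discounted Markov Decision Process.** Fix an MDP with state-action space $X$, a discount factor $\gamma\in(0,1)$ and a target policy. For a bounded function $f$ on $X$, let $Pf(x)$ be the expectation of $f$ at the next state-action pair, with the next action drawn from the target policy.

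**Linear Function Approximation.** The feature map $\phi:X\to\mathbb R^d$ has linearly independent coordinates and satisfies $\|\phi(x)\|\le1$ and $\inf_x\|\phi(x)\|>0$. Write $f_\theta=\phi^\top\theta$ and $\bar\phi=P\phi$. The features have an *intercept* if $f_o\equiv1$ for some $o\in\mathbb R^d$.

We call $\phi$ *complete* if $\bar\phi=N^\top\phi$ for some matrix $N$. When the target policy's $Q$-function is linear in $\phi$, this is equivalent to policy completeness as defined in [20], because the mean reward $Q-\gamma PQ$ is then linear too.

For a bounded map $\xi:X\to\mathbb R^d$, define
$$\varepsilon_\perp(\xi)=\min_{N\in\mathbb R^{d\times d}}\ \sup_{x\in X}\ \operatorname{dist}\big(\xi(x)-N^\top\phi(x),\ \mathbb R\phi(x)\big).$$
The map $N\mapsto\sup_x\operatorname{dist}(N^\top\phi(x),\mathbb R\phi(x))$ is a seminorm on a finite-dimensional space. Hence the minimum is attained, and when $\sup\|\xi\|\le1$ it is attained by a matrix whose norm is bounded in terms of $\phi$ alone.

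The *projective Bellman error* is $\varepsilon_\perp=\varepsilon_\perp(\bar\phi)$. It differs from the usual inherent Bellman error only by ignoring errors parallel to the current feature vector.

**Added Data.** For a distribution $\mu$ on $X$, let $\Lambda_\mu=\mathbb E_\mu[\phi\phi^\top]$ and $\Gamma_\mu=\mathbb E_\mu[\phi\bar\phi^\top]$. Fix a base distribution $\mu_0$ with $\Lambda_{\mu_0}\succ0$, for example the on-policy one. Adding $k\ge1$ times as much data from a distribution $\nu$ gives
$$\mu=\frac{\mu_0+k\nu}{1+k}.$$
With ridge parameter $\lambda\in[0,1]$, a round of population FQI is an affine map with linear part $\gamma L_{\mu,\lambda}$, where
$$L_{\mu,\lambda}=(\Lambda_\mu+\lambda I)^{-1}\Gamma_\mu .$$
For deterministic dynamics and policy and an empirical $\mu$, this is exactly the matrix $L$ in [20, Lemma 4.1]. Let $\rho(k,\lambda)$ be the supremum over $\nu$ of its spectral radius. If $\gamma\rho(k,\lambda)>1$, then for some added data FQI diverges geometrically from every initialization outside a proper affine subspace, whatever the rewards. The matrix of the LSTD system is $\Lambda_\mu-\gamma\Gamma_\mu$.

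**Notation.** Norms are Euclidean or operator norms. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $\phi$. For a tuple $B=(x_1,\dots,x_d)$, the matrices $\Phi_B,\bar\Phi_B,\Xi_B$ have rows $\phi(x_i)^\top,\bar\phi(x_i)^\top,\xi(x_i)^\top$. If $\Phi_B$ is invertible, we call $B$ a *basis* and put $L_B=\Phi_B^{-1}\bar\Phi_B$. A *plane* is a two-dimensional linear subspace $\Pi\subset\mathbb R^d$, and $\mathrm{pr}_\Pi$ is its orthogonal projector.

## 4 An Analysis of Fitted Q-Iteration under Added Data

Our analysis needs two functions in the span of the features whose zero sets cross at $d-2$ independent points.

**Assumption 1 (Transversality).** We have $d\ge3$, and there are maps $\kappa_1,\dots,\kappa_{d-2}$ from the open unit disc of $\mathbb R^2$ into $X$ such that:

1. each $\phi\circ\kappa_j$ is $C^1$;
2. the vectors $\phi(\kappa_j(0))$ are linearly independent, so their orthogonal complement is a plane $\Pi_0$;
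3. each map $\mathrm{pr}_{\Pi_0}\circ\phi\circ\kappa_j$ has invertible derivative at $0$.

This follows from a simple rank condition. Call $\phi$ *regular* if $X\subset\mathbb R^m$ is convex with nonempty interior, $\phi$ is continuous, and one of the following holds.

- **(A)** $\phi$ is real-analytic in the interior, and the $d\times(m+1)$ matrix $[\phi,D\phi]$ has rank at least $3$ at some interior point.
- **(B)** $\phi$ is affine on each open cell of a finite hyperplane arrangement, and $[\phi,D\phi]$ has rank at least $3$ on each cell.

With an intercept, the rank condition says that $D\phi$ has rank at least $2$. Case (A) then covers Fourier features with two non-parallel frequencies, and tanh or GELU networks whose Jacobian has rank two somewhere. Case (B) covers leaky-ReLU networks with at least two inputs and weight matrices of full column rank. Here we rescale the features and discard redundant coordinates.

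**Lemma 4.1.** *Regular features satisfy Assumption 1.*

**Test Tuples.** Call a plane $\Pi$ *$r$-near* if $\|\mathrm{pr}_\Pi-\mathrm{pr}_{\Pi_0}\|\le r$. By the implicit function theorem there are $r,\sigma>0$ with the following property. For every $2r$-near $\Pi$ and every $p\in\Pi$ with $\|p\|\le r$, there are points $x_j(\Pi,p)$ on the discs $\kappa_j$, whose disc coordinates are $C^1$ in $(\Pi,p)$, such that
$$\mathrm{pr}_\Pi\,\phi(x_j(\Pi,p))=p,\qquad \sum_{j=1}^{d-2}f_v(x_j(\Pi,p))^2\ge\sigma^2\|v\|^2\quad\text{for all }v\in\Pi^\perp. \tag{1}$$
For an orthonormal basis $(\theta,\theta')$ of such a plane and any $y\in X$, put
$$B(\theta,\theta',y)=\big(x_1(\Pi,0),\dots,x_{d-2}(\Pi,0),\ x_1(\Pi,r\theta'),\ y\big).$$
The first $d-1$ points are zeros of $f_\theta$. We call this a *$\delta$-test tuple* if $\Pi$ is $r$-near and $\delta/4\le|f_\theta(y)|\le2\delta$. Test tuples are bases (Appendix A.2). Let $\tau_\delta(\xi)$ be the supremum of $|\operatorname{tr}(\Phi_B^{-1}\Xi_B)|$ over $\delta$-test tuples.

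All three theorems come from the following lemma.

**Lemma 4.2 (Rigidity).** *Under Assumption 1 there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and all $\xi:X\to\mathbb R^d$ with $\sup\|\xi\|\le1$,*
$$\varepsilon_\perp(\xi)\le C\delta\,\big(1+\tau_\delta(\xi)\big).$$

*Proof Sketch.* Take $\xi=\bar\phi$. A small trace means that, close to the zero set of $f_\theta$, the backup $Pf_\theta$ nearly equals a linear function $f_{T\theta}$. All functions in a plane $\Pi$ share $d-2$ independent zeros, so $T$ is nearly additive modulo $\Pi$. A second-difference argument then gives one matrix $N$ with $T\theta\approx N\theta$ modulo $\theta$. Finally, every $y\in X$ is a zero of some function in $\Pi_0$, so the conclusion reaches all of $X$. ∎

**The Size of the Amplification.** The first consequence is quantitative.

**Theorem 4.3.** *Under Assumption 1, put $K=(1/k+\lambda)^{-1}$. For every MDP on $X$, every target policy, and all $k\ge1$ and $\lambda\in[0,1]$,*
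$$c\,\varepsilon_\perp\sqrt K-C\ \le\ \rho(k,\lambda)\ \le\ C'\big(\varepsilon_\perp\sqrt K+K^{1/4}\big).$$
*Here $c,C>0$ depend only on $\phi$, and $C'$ depends only on $\phi$ and the least eigenvalue of $\Lambda_{\mu_0}$. The lower bound holds even if $\nu$ must be uniform on $d$ points.*

In particular, if $\varepsilon_\perp>0$, some added data make FQI diverge once $\min\{k,1/\lambda\}\ge C/(\gamma\varepsilon_\perp)^2$.

**Policy Completeness.** Theorem 4.3 leaves the case $\bar\phi=N^\top\phi+b\phi$ with a nonconstant scalar function $b$. Applying Lemma 4.2 to successive coefficients of the characteristic polynomial removes it.

**Theorem 4.4.** *Let $\phi$ be regular with an intercept. For every MDP on $X$ and every target policy, the following are equivalent:*

- *(a) $\phi$ is complete;*
- *(b) $\rho(k,0)\le1$ for all $k$;*
- *(c) $\sup_k\rho(k,0)<\infty$.*

*If they fail, then for every $\gamma\in(0,1)$ there are $k$ and a uniform distribution $\nu$ on $d$ points for which $\gamma L_{\mu,0}$ has spectral radius greater than $1$.*

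**Least-Squares Temporal Difference.** On a fixed dataset, LSTD needs strictly less than FQI [14]. Under arbitrary added data this advantage nearly disappears.

**Theorem 4.5.** *Let $\phi$ be regular with an intercept, and let $\bar\phi$ be Lipschitz. If $\phi$ is complete, then $\Lambda_\mu-\gamma\Gamma_\mu$ is invertible for all $k$, $\nu$ and $\gamma\in(0,1)$. Otherwise, for all but at most $d-2$ values of $\gamma\in(0,1)$ and all sufficiently large $k$, it is singular for some $\nu$ supported on at most $2d$ points.*

Complete proofs are in Appendix A.

## 5 Further Discussion of the Assumptions

**Why is rank two needed?** Take $X=[0,1]$, features proportional to $(1,x)$, and deterministic dynamics $x\mapsto g(x)$ with $g$ non-affine and $1$-Lipschitz. The eigenvalues of $L_{\mu,0}$ are $1$ and $\operatorname{Cov}_\mu(x,g(x))/\operatorname{Var}_\mu(x)\in[-1,1]$. These features are incomplete but always stable.

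**What about discrete representations?** For state aggregation, $L_{\mu,0}$ is a stochastic matrix, so Theorem 4.4 does not extend to it. Also, a weighted least-squares fit is a convex combination of interpolants [3], so (c) always holds when $X$ is finite.

**Why do we need the intercept and the projective error?** Suppose the features have mean zero under some distribution. Let the chain stay at $x$ with probability $b(x)$ and otherwise restart from that distribution, where $b$ is continuous and nonconstant. Then $\bar\phi=b\phi$, and $L_{\mu,0}=\Lambda_\mu^{-1}\mathbb E_\mu[b\phi\phi^\top]$ has eigenvalues in $[0,1]$. On a connected domain these features are incomplete, since $b$ takes infinitely many values and a matrix has finitely many eigenvalues. Thus Theorem 4.4 needs the intercept, and $\varepsilon_\perp$ cannot be replaced by the usual Bellman error in Theorem 4.3.

**What do the results not show?** The added data are chosen in the worst case and need not be trajectories of a behavior policy. The constants depend on the features, and we do not evaluate them for trained networks. We therefore do not predict that the particular mixtures in [20] must diverge.

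## 6 Discussion and Implications

For regular features with an intercept, stability of unregularized FQI under all added data, at even one positive discount factor, implies completeness.

**Representation Learning in Offline RL.** Within this class, no condition on the features and the MDP that is weaker than completeness can guarantee stability on every dataset with full-rank covariance. This supports training objectives that target completeness [4]. A stability guarantee for incomplete features must restrict the data or change the algorithm, as reweighting methods do [11, 17, 18].

**Implications for Empirical Practice.** Good coverage by the base dataset does not remove the problem, since the lower bound in Theorem 4.3 is independent of $\mu_0$. Ridge regularization protects against all added data only if $\lambda\ge c(\gamma\varepsilon_\perp)^2$. When $\varepsilon_\perp>0$, it therefore cannot be sent to zero as the dataset grows.

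## References

1. P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
2. L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
3. A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. Linear Algebra Appl., 1990.
4. J. Chang, K. Wang, N. Kallus, W. Sun. Learning Bellman complete representations for offline policy evaluation. ICML, 2022.
5. Y. Duan, Z. Jia, M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. ICML, 2020.
6. D. Eisenbud, J. Harris. On varieties of minimal degree (a centennial account). Proc. Sympos. Pure Math. 46, 1987.
7. D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
8. S. Fujimoto, D. Meger, D. Precup. Off-policy deep reinforcement learning without exploration. ICML, 2019.
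9. D. Ghosh, M. Bellemare. Representations for stable off-policy reinforcement learning. ICML, 2020.
10. G. Gordon. Stable function approximation in dynamic programming. ICML, 1995.
11. J. Z. Kolter. The fixed points of off-policy TD. NeurIPS, 2011.
12. J. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. Proc. AMS, 1956.
13. G. Manek, J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. NeurIPS, 2022.
14. J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
15. B. Shiffman. Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. Enseign. Math., 1995.
16. J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.
17. R. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. JMLR, 2016.
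18. L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
19. R. Wang, D. P. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
20. R. Wang, Y. Wu, R. Salakhutdinov, S. Kakade. Instabilities of offline RL with pre-trained neural representation. arXiv:2103.04947, 2021.
21. H. Whitney. On bounded functions with bounded nth differences. Proc. AMS, 1959.
22. Z. Wu, A. Greenwald, R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. NeurIPS, 2025.
23. A. Zanette. When is realizability sufficient for off-policy reinforcement learning? ICML, 2023.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Let $\mathcal F=\{f_\theta\}$. Let $X^\circ$ be the interior of $X$ in case (A) and the union of the open cells in case (B). The *jet* of $h\in\mathcal F$ at $x\in X^\circ$ is $(h(x),\nabla h(x))$. A *crossing* of a pair $(f,g)\in\mathcal F^2$ is a common zero in $X^\circ$ at which the two gradients are independent. By the implicit function theorem, a crossing persists, and moves only slightly, when the pair is perturbed.

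Let $n$ be the largest number of crossings with linearly independent feature vectors that any pair has. The pairs attaining $n$ form an open set. Choose one, $(f,g)$, with such crossings $x_1,\dots,x_n$.

In case (B) we also require $f$ and $g$ to be linearly independent on every facet shared by two cells. This is possible for the following reason. The restriction of $\mathcal F$ to a cell has dimension at least $3$, so its restriction to a facet has dimension at least $2$. Each facet therefore excludes only a proper algebraic set of pairs.

Let $W\subset\mathcal F$ consist of the functions vanishing at $x_1,\dots,x_n$. It has dimension $d-n$ and contains $f$ and $g$.

*Claim: the jets of $W$ span at most two dimensions at every point of $X^\circ$.*

Suppose they span at least three at $y$. This remains true near $y$, and some member of $W$ has nonzero gradient at $y$. After moving $y$ slightly, we may thus assume that some member of $W$ is nonzero at $y$.

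There is a pair $(f',g')\in W^2$ with a crossing at $y$. For small $t$, the pair $(f'+tf,\,g'+tg)$ has a crossing $y'$ near $y$. Some member of $W$ is nonzero at $y'$, so $\phi(y')$ is outside the span of the $\phi(x_j)$. For all but finitely many $t$, this pair also has crossings at all the $x_j$, because a suitable $2\times2$ minor of its gradients at $x_j$ is a nonzero polynomial in $t$. This contradicts the maximality of $n$ and proves the claim.

The claim and the rank hypothesis give $n\ge1$. We now show that $W=\operatorname{span}(f,g)$.

In case (A), take analytic coordinates $s_1,\dots,s_m$ centered at $x_1$ with $s_1=f$ and $s_2=g$. By the claim, the jet of any $h\in W$ at each nearby point is a combination of the jets of $s_1$ and $s_2$. Hence $\partial_ih=0$ for $i\ge3$, and $h=s_1\partial_1h+s_2\partial_2h$. Comparing Taylor coefficients shows that $h$ is a linear combination of $f$ and $g$ near $x_1$. Analytic continuation extends this to $X$.

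In case (B), the claim says that $W$ restricted to any cell has dimension at most $2$. The functions $f,g$ are independent on each cell, by the facet condition or, if there is only one cell, because $n\ge1$. So each $h\in W$ is a combination of $f$ and $g$ on each cell. By continuity and the facet condition, the coefficients agree on cells that share a facet. Since $X$ is convex, they agree on all cells.

Thus $n=d-2$. Take $\kappa_j$ to be a small affine disc through $x_j$ parallel to $\nabla f(x_j)$ and $\nabla g(x_j)$. ∎

### A.2 Proof of Lemma 4.2

Let $B=B(\theta,\theta',y)$. In an orthonormal basis that lists $\Pi^\perp$, then $\theta'$, then $\theta$, we have
$$\Phi_B=\begin{pmatrix}F&0\\ *&f_\theta(y)\end{pmatrix},\qquad F=\begin{pmatrix}F_0&0\\ *&r\end{pmatrix}. \tag{2}$$
By (1), $\|F_0^{-1}\|\le1/\sigma$, so $\|F^{-1}\|\le C$. For a $\delta$-test tuple with $\delta\le1$, the determinant and the singular values $s_1\ge\dots\ge s_d$ of $\Phi_B$ therefore satisfy
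$$|\det\Phi_B|\ge c\delta,\qquad s_{d-1}\ge c,\qquad c\delta\le s_d\le2\delta. \tag{3}$$

Let $t(\theta,\theta')$ be the unique $t\in\theta^\perp$ for which $f_t$ equals $\xi^\top\theta$ at the first $d-1$ points of $B$. Its norm is at most $C$. Inverting (2) gives
$$\operatorname{tr}(\Phi_B^{-1}\Xi_B)=\frac{\xi(y)^\top\theta-f_{t(\theta,\theta')}(y)}{f_\theta(y)}+O(1).$$
The fraction is the last diagonal entry of $\Phi_B^{-1}\Xi_B$, and the other diagonal entries are bounded.

Put $\omega=\delta(1+\tau_\delta(\xi))$. Since $\varepsilon_\perp(\xi)\le1$, we may assume $\omega\le1$. Let $\Theta$ be the union of the $r$-near planes. On each line through the origin in $\Theta$, choose a unit vector $\theta$ and a companion $\theta'$ spanning an $r$-near plane with it. Define $T(s\theta)=s\,t(\theta,\theta')$ for $s\in\mathbb R$. Then $\|T\theta\|\le C\|\theta\|$ on $\Theta$, and
$$|\xi(y)^\top\theta-f_{T\theta}(y)|\le C\omega\|\theta\|\quad\text{whenever}\quad \tfrac14\delta\|\theta\|\le|f_\theta(y)|\le2\delta\|\theta\|. \tag{4}$$

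**Step 1: $T$ is nearly additive modulo planes.** Let $\Pi$ be $r$-near, let $\theta_1,\theta_2\in\Pi$, and put $\theta_3=\theta_1+\theta_2$. Choose a unit vector $p\in\Pi$ with $|p^\top\theta_i|\ge\|\theta_i\|/4$ for $i=1,2,3$. It exists because each condition excludes less than a third of the circle.

At the points $y_j=x_j(\Pi,\delta p)$ we have $f_{\theta_i}(y_j)=\delta p^\top\theta_i$, so (4) applies to all three vectors. Hence $R=T\theta_3-T\theta_1-T\theta_2$ satisfies
$$|f_R(y_j)|\le C\omega(\|\theta_1\|+\|\theta_2\|).$$
The component of $R$ in $\Pi$ contributes at most $\delta\|R\|$ to $f_R(y_j)$. Applying (1) to the other component gives
$$\operatorname{dist}\big(T(\theta_1+\theta_2)-T\theta_1-T\theta_2,\ \Pi\big)\le C\omega(\|\theta_1\|+\|\theta_2\|). \tag{5}$$

**Step 2: $T$ is locally close to a linear map.** Fix a unit vector $u\in\Pi_0$. Let $w\in\Pi_0$ be a unit vector orthogonal to $u$, and let $w_2,\dots,w_{d-1}$ be an orthonormal basis of $\Pi_0^\perp$. For a small constant $\eta>0$, put $g_1=w$ and $g_i=w+\eta w_i$ for $i\ge2$. These vectors form a basis of $u^\perp$.

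For $t\in[-2\eta,2\eta]^{d-1}$ and nonzero $a\in[0,2]^{d-1}$, write
$$\theta(t)=u+\sum_it_ig_i,\qquad g(a)=\sum_ia_ig_i.$$
Choose $\eta$, independently of $u$, so that every plane $\operatorname{span}(\theta(t),g(a))$ is $r$-near.

Subtracting a linear map of norm $O(1)$ from $T$ preserves (5). For this step we may therefore assume $Tg_i=0$ for all $i$.

Let $\pi_t(x)=x-(u^\top x)\theta(t)$, which lies in $u^\perp$. Let $v(t)$ be the coordinate vector of $\pi_t(T\theta(t))$ in the basis $(g_i)$, and write $Tg(a)=\beta_au+\sum_i(q_a)_ig_i$.

Take $\theta_1=\theta(t)$ and $\theta_2=s\,g(a)$ in (5), and apply $\pi_t$. This map kills $\theta(t)$ and fixes $g(a)$. Moreover, $\pi_t-\pi_{t+sa}$ takes values in $\mathbb Rg(a)$. So whenever $t$ and $t+sa$ lie in the cube,
$$\operatorname{dist}\big(v(t+sa)-v(t)-s(q_a-\beta_at),\ \mathbb Ra\big)\le C\omega. \tag{6}$$

When $a$ is a coordinate vector $e_i$, we have $q_a=0$ and $\beta_a=0$. Changing $t_i$ thus changes $v_j$ by $O(\omega)$ for $j\ne i$. Consequently
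$$v_j(t)=\psi_j(t_j)+O(\omega),\qquad\text{where }\psi_j(x)=v_j(xe_j).$$

Now let $a$ be $(1,\dots,1)$ or $(2,1,\dots,1)$. Fix $j$ and an index $l\neq j$, which exists since $d\ge3$. Let $x,\,x+2h\in[-\eta,\eta]$ and $s=h/a_j$. Apply the functional $v\mapsto v_j/a_j-v_l/a_l$ to (6), once at $t=xe_j$ and once at $t=(x+h)e_j$, and subtract. The terms involving $\psi_l$ and $q_a$ cancel, leaving
$$\psi_j(x+2h)-2\psi_j(x+h)+\psi_j(x)=-\beta_ah^2/a_j+O(\omega). \tag{7}$$

Write $\beta,\beta'$ for the two values of $\beta_a$, and take $x=-\eta$ and $h=\eta$. The case $j=1$ gives $\beta=\beta'/2+O(\omega)$, and the case $j=2$ gives $\beta=\beta'+O(\omega)$. So $\beta=O(\omega)$. By (7), all second differences of $\psi_j$ on $[-\eta,\eta]$ are $O(\omega)$.

Let $\alpha_j+\alpha_j'x$ interpolate $\psi_j$ at $\pm\eta$. Let $M<\infty$ be the supremum of the absolute interpolation error on $[-\eta,\eta]$. For any point, use the second difference centered there that reaches the nearer endpoint. It bounds twice the error at that point by $M+C\omega$. Hence $M\le C\omega$.

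Consider the linear map $u\mapsto\sum_j\alpha_jg_j$, $g_j\mapsto\alpha_j'g_j$, and add back the map subtracted above. By homogeneity of $T$, we obtain a matrix $N_u$ with $\|N_u\|\le C$ and a constant $\eta'\in(0,1/2]$, independent of $u$, such that
$$\operatorname{dist}(T\theta-N_u\theta,\ \mathbb R\theta)\le C\omega\qquad\text{whenever }\|\theta-u\|\le\eta'. \tag{8}$$

**Step 3: one matrix works on all of $X$.** Suppose two unit vectors $u,u'\in\Pi_0$ are within $\eta'/2$ of each other. Then $A=N_u-N_{u'}$ satisfies $\operatorname{dist}(A\theta,\mathbb R\theta)\le C\omega$ on the ball of radius $\eta'/2$ about $u$.

The supremum of this distance over the ball is a seminorm in $A$ that vanishes only on scalar matrices. Hence $A$ is within $C\omega$ of a scalar matrix, and the constant is uniform in $u$ by rotation invariance. Going around the unit circle of $\Pi_0$ in $O(1)$ steps shows that (8) holds for all $u$ with a single matrix $N$, where $\|N\|\le C$.

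Fix any $y\in X$, and choose a unit vector $u\in\Pi_0$ orthogonal to $\phi(y)$. For $h\perp\phi(y)$ with $\|h\|\le\eta'/2$, put
$$\theta=u+h+\delta\,\phi(y)/\|\phi(y)\|^2.$$
If $\delta_0$ is small, then $\|\theta-u\|\le\eta'$. Also $f_\theta(y)=\delta$, so both (4) and (8) apply.

By (8), $T\theta=N\theta+\alpha\theta+O(\omega)$ with $|\alpha|\le C$. Then (4) gives
$$|(\xi(y)-N^\top\phi(y))^\top\theta|\le C\omega.$$
Subtracting the case $h=0$ gives the same bound with $h$ in place of $\theta$. So the component of $\xi(y)-N^\top\phi(y)$ orthogonal to $\phi(y)$ has norm at most $C\omega$. ∎

### A.3 Proof of Theorem 4.3

Put $\delta=K^{-1/2}\le\sqrt2$ and $L=L_{\mu,\lambda}$.

**Lower bound.** If $\delta>\delta_0$, the bound holds by enlarging $C$. Otherwise let $\nu$ be uniform on a $\delta$-test tuple $B$. Then
$$L=(\Phi_B^\top\Phi_B+E_1)^{-1}(\Phi_B^\top\bar\Phi_B+E_2),$$
where $E_1=\frac dk(\Lambda_{\mu_0}+(1+k)\lambda I)\succeq0$ and $E_2=\frac dk\Gamma_{\mu_0}$. Both have norm at most $2d\delta^2$.

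Take a singular value decomposition $\Phi_B=U\Sigma V^\top$. Put $Y=U^\top\bar\Phi_BV$ and $E=\Sigma^{-1}V^\top E_1V\Sigma^{-1}\succeq0$. Then
$$V^\top LV=\Sigma^{-1}(I+E)^{-1}\big(Y+\Sigma^{-1}V^\top E_2V\big).$$
By (3), $E_{dd}=O(1)$ and every other entry of $E$ is $O(\delta)$. The resolvent identity gives
$$(I+E)^{-1}=\operatorname{diag}(1,\dots,1,q)+O(\delta),\qquad q=(1+E_{dd})^{-1}\in[c,1].$$
Since $\|\Sigma^{-1}\|=O(1/\delta)$, we get $\operatorname{tr}L=qY_{dd}/s_d+O(1)$. Likewise $\operatorname{tr}L_B=Y_{dd}/s_d+O(1)$.

The trace of $L$ is at most $d$ times its spectral radius in absolute value. Therefore $\tau_\delta(\bar\phi)\le C(1+\rho(k,\lambda))$, and Lemma 4.2 gives $\varepsilon_\perp\le C\delta(1+\rho(k,\lambda))$. Only uniform distributions on $d$ points were used.

**Upper bound.** Here constants may also depend on the least eigenvalue of $\Lambda_{\mu_0}$. Write $\bar\phi=N^\top\phi+b\phi+e$, with $\|N\|\le C$, $\sup|b|\le C$ and $\sup\|e\|\le\varepsilon_\perp$.

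Let $G=\Lambda_\mu+\lambda I\succeq c\delta^2I$ and $H=(G+\delta I)^{1/2}$. Then
$$\|H\|\le C,\quad\|H^{-1}\|\le\delta^{-1/2},\quad\|HG^{-1/2}\|\le C\delta^{-1/2},\quad\|G^{1/2}H^{-1}\|\le1,$$
and
$$L=G^{-1}\Lambda_\mu N+G^{-1}\mathbb E_\mu[b\phi\phi^\top]+G^{-1}\mathbb E_\mu[\phi e^\top].$$
We have $\|G^{-1}\Lambda_\mu\|\le1$ and $\|G^{-1/2}\mathbb E_\mu[b\phi\phi^\top]G^{-1/2}\|\le C$. By Cauchy–Schwarz, $\|G^{-1/2}\mathbb E_\mu[\phi e^\top]\|\le\varepsilon_\perp$.

The three terms of $HLH^{-1}$ therefore have norms at most $C\delta^{-1/2}$, $C\delta^{-1/2}$ and $C\varepsilon_\perp/\delta$. Their sum bounds the spectral radius of $L$. ∎

### A.4 Proof of Theorem 4.4

For a basis $B$, write $\chi_B(z)=\det(I-zL_B)$.

**Lemma A.1.** *Let $\phi$ be regular with an intercept. If the coefficients of $\chi_B$ are uniformly bounded over all $\delta$-test tuples with $\delta$ sufficiently small, then $\phi$ is complete.*

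*Proof.* We first construct matrices $N_0=I,N_1,\dots$ and bounded functions $b_0,b_1,\dots$ such that
$$Pf_{N_j\theta}=f_{N_{j+1}\theta}+b_jf_\theta\qquad\text{for all }\theta\text{ and }j\ge0. \tag{9}$$

Suppose (9) holds for all indices $i<j$. For a basis $B=(x_1,\dots,x_d)$, it gives $L_BN_i=N_{i+1}+D_i$, where
$$D_i=\Phi_B^{-1}\operatorname{diag}\big(b_i(x_1),\dots,b_i(x_d)\big)\Phi_B.$$
Hence
$$(I-zL_B)\sum_{i\le j}z^iN_i=I-\sum_{i<j}z^{i+1}D_i-z^{j+1}L_BN_j.$$
Taking determinants modulo $z^{j+2}$,
$$\chi_B(z)\det\Big(\sum_{i\le j}z^iN_i\Big)\equiv\prod_{l=1}^d\Big(1-\sum_{i<j}z^{i+1}b_i(x_l)\Big)-z^{j+1}\operatorname{tr}(L_BN_j). \tag{10}$$
So $\operatorname{tr}(L_BN_j)$ is bounded on test tuples. Apply Lemma 4.2 to a positive multiple of $\xi=N_j^\top\bar\phi$ and let $\delta\to0$. This gives $\varepsilon_\perp(\xi)=0$, which is (9) for the index $j$.

Let $f_o\equiv1$. Since $P1=1$, (9) shows that $b:=b_0=1-f_{N_1o}$ lies in the span of the features. If $b$ is constant, then (9) with $j=0$ is completeness. Suppose that $b$ is not constant.

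*Case (B).* Choose a cell on which the affine function $b$ is not constant. By (9) with $j=0$, every $Pf_\theta$ is a polynomial of degree at most $2$ on this cell. By (9) with $j=1$ and $\theta=o$, the function $b_1$ equals $b(1-b)$ plus an affine function there. So it has degree exactly $2$.

Now take $\theta$ with $f_\theta=b$. Then $b_1b=Pf_{N_1\theta}-f_{N_2\theta}$. The left side has degree $3$ and the right side has degree at most $2$, a contradiction.

*Case (A).* Choose a basis $(x_1,\dots,x_d)$ of interior points. The function $b$ is not constant on any open set. We can therefore choose $x_l'$ near $x_l$ with $b(x_l')\ne b(x_l)$, such that for every $J\subset\{1,\dots,d\}$, replacing $x_l$ by $x_l'$ for $l\in J$ gives a basis $B_J$.

By (10) for all $j$, as formal power series,
$$\chi_B(z)\det\Big(\sum_iz^iN_i\Big)=\prod_{x\in B}\Big(1-\sum_iz^{i+1}b_i(x)\Big)$$
for every basis $B$. It follows that, as rational functions,
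$$\chi_{B_J}/\chi_{B_\emptyset}=\prod_{l\in J}\chi_{B_{\{l\}}}/\chi_{B_\emptyset}.$$
Let $m_J(\zeta)$ be the algebraic multiplicity of $\zeta\in\mathbb C$ as an eigenvalue of $L_{B_J}$. For $\zeta\ne0$ we obtain
$$m_J(\zeta)=m_\emptyset(\zeta)+\sum_{l\in J}\big(m_{\{l\}}(\zeta)-m_\emptyset(\zeta)\big).$$
This also holds at $\zeta=0$, because multiplicities sum to $d$.

We have $\operatorname{tr}L_B=\operatorname{tr}N_1+\sum_{x\in B}b(x)$, so each single replacement changes the spectrum. For each $l$ there is thus an eigenvalue $\zeta_l$ with $m_{\{l\}}(\zeta_l)<m_\emptyset(\zeta_l)$. Put $J(\zeta)=\{l:\zeta_l=\zeta\}$. Since $L_Bo=o$ for every basis,
$$\mathbf 1\{\zeta=1\}\le m_{J(\zeta)}(\zeta)\le m_\emptyset(\zeta)-|J(\zeta)|.$$
Summing over $\zeta$ gives $1\le d-d$, a contradiction. ∎

We now prove the theorem. If $\bar\phi=N^\top\phi$, then $L_{\mu,0}=N$ and $f_{N\theta}=Pf_\theta$. So $N$ is nonexpansive in the norm $\theta\mapsto\sup|f_\theta|$. This proves that (a) implies (b), and (b) clearly implies (c).

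If (a) fails, Lemma A.1 shows that the spectral radii of the matrices $L_B$ are unbounded. When $\nu$ is uniform on $B$, we have $L_{\mu,0}\to L_B$ as $k\to\infty$. Hence (c) fails, and the last assertion follows. ∎

### A.5 Proof of Theorem 4.5

If $\phi$ is complete, then $\Lambda_\mu-\gamma\Gamma_\mu=\Lambda_\mu(I-\gamma N)$. This is invertible because $N$ has spectral radius at most $1$.

Suppose $\phi$ is incomplete, and use the affine discs from Appendix A.1. For $B=B(\theta,\theta',y)$, put
$$\Delta_B(z)=\det(\Phi_B-z\bar\Phi_B).$$
Its coefficients are Lipschitz in $(\theta,\theta')$, uniformly in $y$. Constants in this proof may depend on the Lipschitz constant of $\bar\phi$.

We claim that $\Delta_B\not\equiv0$ for some $B$ whose plane is $\tfrac32r$-near and which satisfies $f_\theta(y)=0$. Suppose not, and take any $\delta$-test tuple with $\delta$ small. A rotation within $O(\delta)$ of the identity moves $\theta$ into $\phi(y)^\perp$. Applying it to $(\theta,\theta')$ gives a tuple whose polynomial vanishes identically. So the coefficients of $\Delta_B$ are $O(\delta)$. By (3), those of $\chi_B=\Delta_B/\det\Phi_B$ are bounded, and Lemma A.1 gives completeness. This contradiction proves the claim.

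Fix a tuple $B$ as in the claim. Then $\Delta_B(0)=0$ by (2), and $\Delta_B(1)=0$ because $(\Phi_B-\bar\Phi_B)o=0$. So $\Delta_B$ has at most $d-2$ roots in $(0,1)$. Let $\gamma\in(0,1)$ be any other value.

Rotating $(\theta,\theta')$ slightly makes $f_\theta(y)$ positive or negative without changing the sign of $\Delta_B(\gamma)$. By (2), this gives tuples $B^+$ and $B^-$ whose feature determinants have opposite signs. For $\nu^\pm$ uniform on $B^\pm$,
$$\det(\Lambda_{\nu^\pm}-\gamma\Gamma_{\nu^\pm})=d^{-d}\det(\Phi_{B^\pm})\,\Delta_{B^\pm}(\gamma).$$
These two numbers have opposite signs. For all large $k$, the same holds for the corresponding mixtures with $\mu_0$. By the intermediate value theorem, some $\nu$ on the segment from $\nu^-$ to $\nu^+$ makes $\Lambda_\mu-\gamma\Gamma_\mu$ singular. ∎
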